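# Estimation of degenerate modes, inflection points and critical sets of a density under random censorship

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G07; secondary 62G20, 62N02, 32S45

*Keywords:* Censored data; Derivatives of a density; Hausdorff distance; Mode estimation; Rates of convergence; Resolution of singularities

**Abstract.** The usual rates for locating the modes of a density require a nonsingular Hessian and become arbitrarily slow at flat modes. We show that this loss can be avoided. Suppose that a density on $\mathbb R^d$ is real analytic on a box within the range of follow-up. On any box interior to it, the modes, the critical set, and every set defined by finitely many non-strict polynomial inequalities in the derivatives can be estimated from right censored data, in Hausdorff distance, at the rate $n^{-1/2}$ times a power of $\log n$. No nondegeneracy condition is needed, and one estimator serves all such densities. The rate holds for each fixed density and cannot be made uniform, and the estimator is not a practical algorithm.

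For densities of known finite smoothness $s$ we give an explicit estimator. Started from any polynomially consistent pilot, it locates a critical point whose unknown Thom–Boardman type has length $\kappa<s-1$ at the rate $n^{-(s-\kappa)/(2s+d)}$. Where the density is positive, this is the local minimax rate among densities with a critical point of that type.

## 1. Introduction

A main reason for estimating the derivatives of a density is to locate its modes and inflection points. This is the first application named by Shirazi, Chaubey, Doosti, and Nirumand (2012), who follow Li (2008) and study block thresholding estimators of a derivative of any order from right censored data. A bound on the error of a derivative does not say how well its zeros can be found. That depends on the shape of the density near those zeros, and it is the question studied here.

At a mode with nonsingular Hessian the answer is classical. The maximizer of a kernel estimate (Parzen, 1962) inherits the error of the estimated gradient. The minimax rate for a density with $s$ derivatives on $\mathbb R^d$ is $n^{-(s-1)/(2s+d)}$ (Romano, 1988; Tsybakov, 1990), and Klemelä (2005) treats unknown $s$. For censored data, see Louani (1998) and Jiang and Marron (2008). Rates for ridges rest on a similar nondegeneracy condition (Genovese, Perone-Pacifico, Verdinelli, & Wasserman, 2014).

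Without such a condition the available rates are far slower. Suppose that the density falls off like $|x-\theta|^\beta$ at its mode $\theta$. The usual analysis of the kernel maximizer gives the $(\beta-1)$-th root of the error of the gradient (see Mokkadem & Pelletier, 2003), which is never better than $n^{-1/(2\beta-2)}$. The minimax rate under the power law alone is $n^{-1/(2\beta+d)}$ (Arias-Castro, Qiao, & Zheng, 2022), and the same exponent appears for the univariate log-concave maximum likelihood estimator (Balabdaoui, Rufibach, & Wellner, 2009). Hausdorff rates for level sets and sets of maximizers depend on a margin exponent in the same way (Chernozhukov, Hong, & Tamer, 2007; Singh, Scott, & Nowak, 2009). In all these results the exponent of $n$ tends to zero as the function becomes flatter.

We show that, for a fixed smooth density, one can use derivatives of higher order in place of taking a root of the error. For an analytic density this costs only logarithms. Its modes and critical set can then be estimated at a nearly parametric rate, even when they contain curves, crossings or cusps (Theorem 3.2). For finite smoothness we determine the order of derivative that is needed to locate a critical point of a given type (Theorem 3.3). The gain is not uniform over densities of different types, and Example 1 shows that it cannot be. To our knowledge both results are new for complete data as well.

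Several ideas come from elsewhere. Kahan (1972) observed that a multiple root is well conditioned among polynomials with the same multiplicities. Stratification theory (Verdier, 1976) gives related stability for finite-dimensional families, whereas our Theorem 3.1 concerns the infinite-dimensional space of analytic functions. Its proof uses a local version of the weighted blow-ups of McQuillan (2020) and Abramovich, Temkin, and Włodarczyk (2024); see also Brais (2025). The explicit estimator applies deflation, a device from numerical algebraic geometry (Hauenstein & Wampler, 2013; Leykin, Verschelde, & Zhao, 2006), and its lower bound uses a normal form argument of Mather (1973). In statistics, Lee and Liao (2018) restore the root-$n$ rate in moment problems whose degeneracy has a known form, and Heinrich and Kahn (2018) find a similar gap between fixed-parameter and minimax rates for finite mixtures.

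Section 2 defines the sets to be estimated and the type of a critical point. Section 3 gives the estimators and the main results, and Section 4 works through two examples. All proofs are in the Appendix.

## 2. Preliminaries on features and critical points

Fix closed boxes $K$ and $B$ in $\mathbb R^d$, with $K$ in the interior of $B$. Write
$$\|u\|_m=\max_{|\alpha|\le m}\ \sup_B|\partial^\alpha u|.$$
A function is *analytic on $B$* if it is the restriction of a real analytic function on a neighborhood of $B$. The Hölder space of order $s$ is $C^s(B)$. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,E)=\infty$ for nonempty $E$.

### 2.1. Features of a density

**Definition 2.1.** A *peak* of a function $\varphi$ is a nonempty compact connected set $E$ in the interior of $K$ such that $\varphi$ is constant on $E$ and strictly smaller at all other points of some neighborhood of $E$.

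A strict local maximum is a peak consisting of one point. A peak may also be a curve or a surface.

**Definition 2.2.** A *feature* is a map $f\mapsto S(f)\subset K$ of one of the following forms, or a finite union of such maps.

(i) For fixed polynomials $P_1,\dots,P_q$,
$$S(f)=\{x\in K:\ P_l(x,(\partial^\alpha f(x))_{|\alpha|\le r})\ge0,\ l=1,\dots,q\}.$$

(ii) $S(f)$ is the set of maximizers over $K$ of $\varphi=\pm\partial^\alpha f$, for a fixed sign and a fixed $\alpha$.

(iii) $S(f)$ is the union of the peaks of such a $\varphi$.

Taking $\varphi=f$ in (ii) and (iii) gives the global modes and the local modes. For $d=1$, the inflection points are the peaks of $f'$ and of $-f'$. Form (i) covers the critical set $\{\nabla f=0\}$, the set $\{\det D^2f=0\}$, and level sets at any given level. Finite unions of form (i) cover every closed semialgebraic condition on the derivatives (Bochnak, Coste, & Roy, 1998, Theorem 2.7.2).

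### 2.2. Types of critical points

**Definition 2.3.** Let $\nabla\varphi(\theta)=0$ and put $\Psi_1[\varphi]=\nabla\varphi$. Let $\rho_j$ be the rank at $\theta$ of the Jacobian matrix of $\Psi_j[\varphi]$. If $\rho_j<d$, form $\Psi_{j+1}[\varphi]$ by appending to $\Psi_j[\varphi]$ all minors of order $\rho_j+1$ of that matrix, regarded as functions of $x$. The *depth* $\kappa$ of the critical point is the first $j$ with $\rho_j=d$, and its *type* is $(\rho_1,\dots,\rho_\kappa)$.

The numbers $d-\rho_j$ form the Thom–Boardman symbol of $\nabla\varphi$ (Boardman, 1967). The entries of $\Psi_j[\varphi]$ are polynomials in the derivatives of $\varphi$ of order at most $j$, and these polynomials are determined by $\rho_1,\dots,\rho_{j-1}$. All entries vanish at $\theta$. The ranks are nondecreasing, and $\rho_j$ depends only on the derivatives at $\theta$ of order at most $j+1$.

Depth one means that the Hessian is nonsingular. For $d=1$, the depth is the multiplicity of $\theta$ as a zero of $\varphi'$.

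## 3. Estimators of the features of a probability density function

Let $X_1,\dots,X_n$ be independent vectors with density $f$ on $\mathbb R^d$. The first coordinate $X_{i1}$ is a lifetime, possibly on a logarithmic scale, with distribution function $F$. Any other coordinates are observed covariates. The censoring times $Y_i$ are independent of each other and of the $X_i$, and have an unknown distribution function $G$. In place of $X_{i1}$ we observe
$$Z_i=\min(X_{i1},Y_i),\qquad \delta_i=I(X_{i1}\le Y_i).$$
With $T=\max\{x_1:x\in B\}$, we assume throughout that
$$\mathbb P(Z_1>T)>0. \tag{3.1}$$

Let $\hat G$ be the Kaplan–Meier estimator of $G$. For a function $u$ that vanishes outside $B$, we estimate $\int uf$ by
$$\hat\mu(u)=\frac1n\sum_{i=1}^n\frac{\delta_i\,u(X_i)}{1-\hat G(Z_i-)}.$$

We need two preliminary density estimators. Let $L_\alpha$ be the orthonormal tensor Legendre polynomials on $B$, extended by zero. For analytic densities, put
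$$\hat f=\sum_{\alpha\in\{0,\dots,q_n\}^d}\hat\mu(L_\alpha)L_\alpha,\qquad q_n=\lceil\log^2n\rceil. \tag{3.2}$$
For densities in $C^s(B)$, take a smooth compactly supported kernel $\Lambda$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For $x\in K$, put
$$\hat f_h(x)=\hat\mu\big(h^{-d}\Lambda((x-\cdot)/h)\big),\qquad h=n^{-1/(2s+d)}. \tag{3.3}$$

A feature is in general discontinuous in $f$, so $S(\hat f)$ need not even be consistent. The following deterministic result tells us how to correct $\hat f$.

**Theorem 3.1.** *Let $S$ be a feature. The set of all functions analytic on $B$ is the union of a sequence of classes $\mathcal A_1,\mathcal A_2,\dots$, each compact in every norm $\|\cdot\|_m$, for which there are constants $C_i$ and $m_i$ with*
$$d_H(S(f_1),S(f_2))\le C_i\|f_1-f_2\|_{m_i},\qquad f_1,f_2\in\mathcal A_i. \tag{3.4}$$

Let $\hat\imath$ be the least $i\le n$ such that
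$$\min_{u\in\mathcal A_i}\|\hat f-u\|_{m_i}\le n^{-1/4}.$$
Let $\tilde f$ be a measurable choice of minimizer for $i=\hat\imath$, and put
$$\hat S=S(\tilde f). \tag{3.5}$$
If no index qualifies, put $\hat S=\emptyset$. This estimator depends only on the data, the two boxes and the feature.

**Theorem 3.2.** *Let $S$ be a feature. For every density $f$ that is analytic on $B$, and every $G$ for which (3.1) holds,*
$$d_H(\hat S,S(f))=O_P\big(n^{-1/2}(\log n)^{4m+3d}\big),$$
*where $m$ is a finite integer that depends on $f$ and $S$.*

We turn to finite smoothness. Fix an integer $a\ge0$, and let $\varphi=\partial_1^af$ and $\hat\varphi=\partial_1^a\hat f_h$. The case $a=0$ covers modes, and the case $d=a=1$ covers inflection points. Given a pilot estimate $\tilde\theta$ of a critical point of $\varphi$, define $\hat\theta$ as follows.

1. Carry out Definition 2.3 for $\hat\varphi$ at $\tilde\theta$, replacing each rank by the number of singular values that exceed $1/\log n$.
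2. Stop at the first step $\hat\kappa$ at which this number is $d$. If there is no such step up to $s$, return $\tilde\theta$.
3. Let $\hat\theta$ minimize $|\Psi_{\hat\kappa}[\hat\varphi](x)|$ over $\{x\in K:|x-\tilde\theta|\le1/\log n\}$.

**Theorem 3.3.** *Let $f\in C^s(B)$, assume (3.1), and let $\theta$ be an interior point of $K$.*

(i) *Suppose that $\theta$ is a critical point of $\varphi$ of depth $\kappa<s-a-1$, and that $|\tilde\theta-\theta|=O_P(n^{-c})$ for some $c>0$. Then the estimated type is correct with probability tending to one, and*
$$|\hat\theta-\theta|=O_P(\epsilon_n),\qquad \epsilon_n=n^{-(s-a-\kappa)/(2s+d)}.$$

(ii) *Let $\theta$ be a critical point as in (i), with $f(\theta)>0$. Let $\mathcal F_b$ consist of the densities $f_1$ that equal $f$ outside $B$, satisfy $\|f_1-f\|_{C^s(B)}\le b$, and for which $\partial_1^af_1$ has a critical point $\theta(f_1)$ of the same type within distance $b$ of $\theta$. For all small $b>0$ this point is unique, and $\epsilon_n$ is the minimax rate. That is, some estimator has error $O_P(\epsilon_n)$ uniformly over $\mathcal F_b$, and for some $c>0$,*
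$$\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{f_1\in\mathcal F_b}\mathbb P_{f_1}\big(|\theta_n-\theta(f_1)|\ge c\epsilon_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators.*

(iii) *Let $a=0$, and suppose that $f(\theta)-f(x)\ge c|x-\theta|^\beta$ on $K$, where $c>0$ and $2\le\beta<s$. Then $\theta$ has depth at most $\lfloor\beta\rfloor-1$. If $\tilde\theta$ maximizes $\hat f_h$ over $K$, then*
$$|\hat\theta-\theta|=O_P\big(n^{-(s-\lfloor\beta\rfloor+1)/(2s+d)}\big).$$

**Remark 3.1.** The usual bound for the kernel maximizer has $(s-1)/(\beta-1)$ in place of $s-\lfloor\beta\rfloor+1$. Since
$$(s-\beta+1)(\beta-1)-(s-1)=(\beta-2)(s-\beta),$$
part (iii) improves on it whenever $2<\beta<s$.

If $f(\theta)-f(x)\asymp|x-\theta|^\beta$ with $\beta<s$ even, the type is $(0,\dots,0,d)$ and the depth is $\beta-1$. For small $b$, the leading Taylor form of each $f_1\in\mathcal F_b$ at $\theta(f_1)$ is negative definite, and $\theta(f_1)$ is its mode on $K$. Part (ii) then shows that the rate in (iii) is minimax. In other cases the depth is much smaller than $\beta-1$: the function $-(x_1^4+x_1^2x_2^2+x_2^{2q})$ has depth three at the origin for every $q\ge2$.

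**Remark 3.2.** Theorems 3.2 and 3.3(i) concern a fixed density, and the sample size needed to identify its class or type can be arbitrarily large. The classes in Theorem 3.1 are not given in a computable form, so Theorem 3.2 is an existence result. We have not optimized its power of $\log n$. We also do not treat adaptation to $s$ in Theorem 3.3.

**Remark 3.3.** For complete data, take $\hat G=0$; condition (3.1) is then unnecessary. The proof of Theorem 3.2 uses the data only through the bounds on $\|\hat f-f\|_m$, so it applies to any analytic function that can be estimated equally well. One example, for $d=1$ and $B=[t_0,T]$, is the hazard rate. It is estimated by $\hat f(x)/(1-\hat F(t_0)-\int_{t_0}^x\hat f)$, where $\hat F$ is the Kaplan–Meier estimator of $F$.

## 4. Two examples

The comparisons below are between asymptotic rates; they are not simulations. In both examples $K$ contains the modes in its interior and (3.1) holds.

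**Example 1.** Let the log-lifetime be an equal mixture of $N(-1,1)$ and $N(1,1)$, so that $f(x)\propto e^{-x^2/2}\cosh x$. This mixture is on the border between one mode and two, and
$$\log f(x)=\log f(0)-x^4/12+O(x^6).$$
The mode has type $(0,0,1)$, and $\hat\theta$ solves $\hat f_h'=\hat f_h''=\hat f_h'''=0$ by least squares.

The rate based on the power law alone is $n^{-1/9}$. With $s=6$, the usual bound for the kernel maximizer is $n^{-5/39}$, while Theorem 3.3 gives $n^{-3/13}$. Theorem 3.2 gives $n^{-1/2}$ up to logarithms.

Now tilt the density to $f_t(x)\propto e^{tx}f(x)$. Its mode solves $x-\tanh x=t$, and so is asymptotic to $(3t)^{1/3}$. Samples from $f_0$ and from $f_t$ with $t=n^{-1/2}$ are contiguous. Hence no estimator has error $o_P(n^{-1/6})$ uniformly over this analytic family, and the restriction to a fixed density in Theorem 3.2 is necessary.

**Example 2.** Let $d=2$ and
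$$f(x)\propto\exp\{-(x_2^2-x_1^3+x_1^4)^2\}.$$
The modes form the closed curve $x_2^2=x_1^3(1-x_1)$, which has a cusp at the origin. An arbitrarily small perturbation of $f$ can have a single maximizer, so the maximizers of a good estimate need not approach the whole curve.

The standard remedy is to report all points where the estimate is within $\epsilon$ of its maximum. Even for $f$ itself, this set extends a distance of order $\epsilon^{1/6}$ beyond the cusp, which is $n^{-1/12}$ when $\epsilon=n^{-1/2}$. The estimator (3.5) recovers the curve at the rate $n^{-1/2}$ up to logarithms. It does the same for every analytic deformation of this density.

## Appendix. Proofs of Theorems 3.1–3.3

We first bound the errors of the preliminary estimators. For Theorem 3.1, we straighten an analytic function near a zero by finitely many applications of the implicit function theorem, each of which is Lipschitz in the function. A substitution then simplifies the singularity, and we proceed by induction. Only countably many discrete choices occur, and they give the classes $\mathcal A_i$. Theorem 3.3 is proved last. Constants $c$ and $C$ may change from line to line.

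### A.1. The preliminary estimators

**Lemma A.1.** *Assume (3.1).*

(a) *If $f$ is analytic on $B$, then $\|\hat f-f\|_m=O_P(n^{-1/2}(\log n)^{4m+3d})$ for every $m$.*

(b) *If $f\in C^s(B)$ and $|\alpha|<s$, then $\partial^\alpha(\hat f_h-f)$ is $O_P(h^{s-|\alpha|})$ at each point of $K$, and its supremum norm on $K$ is $O_P(h^{s-|\alpha|}\sqrt{\log n})$. These bounds are uniform in the point, and in $f$ when $\|f\|_{C^s(B)}$ and $1/\mathbb P(Z_1>T)$ are bounded.*

**Proof.** Define $\bar\mu$ like $\hat\mu$, with $G$ in place of $\hat G$. Its weights are bounded on $B$, and $E\bar\mu(u)=\int uf$. The inequality of Bitouzé, Laurent, and Massart (1999), applied to $\hat G$, states that for an absolute constant $C$,
$$\mathbb P\Big(\sqrt n\,\sup_t\,(1-F(t))|\hat G(t)-G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+C\lambda}.$$
By (3.1) it follows that, simultaneously for all $u$ vanishing outside $B$,
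$$|\hat\mu(u)-\bar\mu(u)|\le O_P(n^{-1/2})\,\bar\mu(|u|). \tag{A.1}$$

(a) Markov's inequality for polynomials gives $\|L_\alpha\|_m\le C(1+|\alpha|)^{2m+d/2}$. The Legendre coefficients of an analytic function decay geometrically, so the truncation error is $O(e^{-cq_n})$ in every norm $\|\cdot\|_m$. Also
$$E\Big|\bar\mu(L_\alpha)-\int L_\alpha f\Big|\le Cn^{-1/2},\qquad E\bar\mu(|L_\alpha|)\le C.$$
Summing over the $O(q_n^d)$ terms and using (A.1) gives the bound $O_P(n^{-1/2}q_n^{2m+3d/2})$.

(b) With $\bar\mu$ in place of $\hat\mu$, the bias is $O(h^{s-|\alpha|})$ by Taylor's formula. The variance is $O(n^{-1}h^{-d-2|\alpha|})=O(h^{2s-2|\alpha|})$. Bernstein's inequality on a grid of polynomially many points gives the bound in supremum norm. The same argument, applied to the absolute value of the differentiated kernel, shows that the correction (A.1) is $O_P(n^{-1/2}h^{-|\alpha|})$ uniformly on $K$. This is negligible because $n^{-1/2}\le h^s$. □

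### A.2. Preparation of an analytic function

We work in $\mathbb R^D$, with standard basis $e_1,\dots,e_D$. A *recipe* consists of the following data:

- an invertible rational $D\times D$ matrix and an integer $0\le k\le D$;
- rational weights $w_1\ge\dots\ge w_k>0=w_{k+1}=\dots=w_D$;
- multi-indices $\alpha^1,\dots,\alpha^k$, where $\alpha^i$ involves only the first $i$ variables, $\alpha^i_i\ge1$, and $\langle w,\alpha^i\rangle=1$.

There are countably many recipes. The weight of a monomial $x^\gamma$ is $\langle w,\gamma\rangle$.

Let $g$ be analytic near $p$. We say that the recipe *fits* $(g,p)$ if the following construction succeeds after the linear change of variables given by its matrix. Put $g_0=g$. For $i=1,\dots,k$, define
$$u_i(x_i,\dots,x_D)=(\partial^{\alpha^i-e_i}g_{i-1})(0,\dots,0,x_i,\dots,x_D).$$
We require $u_i=0$ and $\partial_iu_i\ne0$ at $(p_i,\dots,p_D)$. Near that point, solve $u_i=0$ as $x_i=\phi_i(x_{i+1},\dots,x_D)$, and put
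$$g_i(x)=g_{i-1}\big(x+\phi_i(x_{i+1},\dots,x_D)e_i\big). \tag{A.2}$$
This function is defined near $(0,\dots,0,p_{i+1},\dots,p_D)$. Finally, write $x=(y,z)\in\mathbb R^k\times\mathbb R^{D-k}$ and $z_p=(p_{k+1},\dots,p_D)$. We require
$$\partial_y^\gamma g_k(0,z)=0\quad\text{for all } z \text{ near } z_p,\ \text{whenever }\langle w,\gamma\rangle<1. \tag{A.3}$$
For $k=0$ this says that $g$ vanishes near $p$.

**Lemma A.2.** *If $g(p)=0$, some recipe fits $(g,p)$. There is no infinite sequence of recipes whose weight vectors increase strictly in the lexicographic order.*

**Proof.** Translate $p$ to the origin. Suppose that $g_{i-1}$ has been constructed, and that all its Taylor monomials have weight at least one for the weights $(w_1,\dots,w_{i-1},w_{i-1},\dots,w_{i-1})$. For $i=1$ we use the weights $(1,\dots,1)$, and the hypothesis holds because $g(0)=0$.

If every monomial $x^\gamma$ of $g_{i-1}$ has $\sum_{l<i}w_l\gamma_l\ge1$, stop with $k=i-1$. Then (A.3) holds. This happens for $i=D+1$ at the latest. Otherwise put
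$$w_i=\max_\gamma\ \frac{1-\sum_{l<i}w_l\gamma_l}{\gamma_i+\dots+\gamma_D},$$
where $\gamma$ ranges over the monomials of $g_{i-1}$ with a positive numerator. By hypothesis the denominators are positive and the ratios do not exceed the previous weight. The maximum is attained because the numerators take finitely many values. All monomials now have weight at least one for $(w_1,\dots,w_{i-1},w_i,\dots,w_i)$. Any change of the variables $x_i,\dots,x_D$ among themselves that fixes the origin preserves this property.

Take a maximizing $\gamma$, and let $b=\gamma_i+\dots+\gamma_D$. The coefficient of $x_1^{\gamma_1}\cdots x_{i-1}^{\gamma_{i-1}}$ has a nonzero homogeneous part of degree $b$. After a rational linear change of $x_i,\dots,x_D$, this part contains $x_i^b$. The change commutes with the earlier steps, so it can be absorbed into the matrix of the recipe.

Put $\alpha^i=(\gamma_1,\dots,\gamma_{i-1},b,0,\dots,0)$. Then $\partial_iu_i(0)\ne0$. Also $u_i(0)=0$, since $\alpha^i-e_i$ has weight less than one. Thus (A.2) defines $g_i$, and the induction continues.

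For the second assertion, fix $w_1,\dots,w_{i-1}$. Then $w_i$ is either zero or one of finitely many positive numbers divided by a positive integer. Such a set contains no infinite increasing sequence. In a lexicographically nondecreasing sequence, each coordinate in turn is therefore eventually constant. □

Suppose that a recipe with $k\ge1$ fits $(g,p)$. Let $N$ be a common denominator of its weights. For each $j\le k$ and each sign, define the *chart*
$$\pi(t,v,z)=(t^{Nw_1}v_1,\dots,t^{Nw_k}v_k,z),\qquad v_j=\pm1. \tag{A.4}$$
Its $D$ free variables are $t$, $(v_l)_{l\ne j}$ and $z$. By (A.3),
$$g_k\circ\pi=t^Ng^* \tag{A.5}$$
with $g^*$ analytic. Every $(y,z)$ is the image, under one of these $2k$ charts, of a point with $t=\max_l|y_l|^{1/(Nw_l)}$ and all $|v_l|\le1$.

**Lemma A.3.** *If a recipe with weights $w'$ fits $g^*$ at a point $q=(0,v^*,z_p)$, then $w'$ is lexicographically larger than $w$.*

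**Proof.** Let $P(y)$ be the sum of the monomials of weight one in $g_k(y,z_p)$. The substitutions after step $i$ involve only the variables $x_{i+1},\dots,x_D$. Hence $\partial^{\alpha^i-e_i}g_k$ vanishes on $\{y_1=\dots=y_i=0\}$, and $\partial^{\alpha^i}g_k(0,z_p)\ne0$. Comparing weights gives
$$\partial^{\alpha^i}P=c_i\ne0,\qquad \partial^{\alpha^i-e_i}P=c_iy_i+\text{a linear form in }y_1,\dots,y_{i-1}. \tag{A.6}$$

We have $g^*(0,v,z_p)=P(v)$ when $v_j=\pm1$. By weighted homogeneity, for $y$ near $v^*\in\mathbb R^k$,
$$P(y)=\lambda\,g^*\big(0,(\lambda^{-w_l}y_l)_{l\le k},z_p\big),\qquad\lambda=|y_j|^{1/w_j}. \tag{A.7}$$
By (A.3) for the second recipe, there are coordinates centered at $q$ in which $g^*$ belongs to the ideal generated by the monomials of $w'$-weight at least one. Pull these coordinates back through the map in (A.7). This gives analytic germs $\eta_1,\dots,\eta_D$ that vanish at $v^*$. Let $J_c$ be the ideal generated by the products $\eta^\gamma$ with $\langle w',\gamma\rangle\ge c$. Then $P\in J_1$, and for $c>0$ every element of $J_c$ vanishes at $v^*$.

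Suppose that $w'\le w$ lexicographically. We show by induction on $i\le k$ that $w_i'=w_i$, and that we may take $\eta_i=y_i$ without changing any $J_c$.

Assume this for all $l<i$. The product rule and the ordering of the weights give
$$\partial_lJ_c\subset J_{c-w_l}\quad(l<i),\qquad \partial_iJ_c\subset J_{c-w_i'}.$$
So the nonzero constant $\partial^{\alpha^i}P$ belongs to $J_c$ with $c=\alpha_i^i(w_i-w_i')$. This forces $w_i'\ge w_i$, and hence $w_i'=w_i$. It follows that $\partial^{\alpha^i-e_i}P\in J_{w_i}$, and (A.6) gives $y_i\in J_{w_i}$. Write
$$y_i=\sum_{l:\,w_l'\ge w_i}b_l\eta_l+R,$$
where $R$ is a combination of products, of weight at least $w_i$, of the $\eta_l$ with $w_l'<w_i$.

Each such product has at least two factors, so $dR(v^*)=0$. Since $dy_i$ is independent of $dy_1,\dots,dy_{i-1}$, we have $b_l(v^*)\ne0$ for some $l\ge i$, and necessarily $w_l'=w_i$. The displayed equation can be solved for this $\eta_l$. Replacing $\eta_l$ by $y_i$ therefore changes no $J_c$. Exchanging the labels $l$ and $i$ completes the step.

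In the end $y_j=\eta_j$ vanishes at $v^*$. This contradicts $v_j^*=\pm1$. □

### A.3. Stability of zero sets

For an integer $M$, let
$$\mathcal H_M=\{f\in C^\infty(B):\ |\partial^\alpha f|\le M^{|\alpha|+1}\alpha!\ \text{on }B\text{ for all }\alpha\}.$$
This set is compact in $C^\infty(B)$, and all the norms $\|\cdot\|_m$ induce the same topology on it. The union of the $\mathcal H_M$ is the set of functions analytic on $B$.

Let $\mathcal A\subset\mathcal H_M$ be compact and $U\subset\mathbb R^D$ open. Call a family $(g_f)_{f\in\mathcal A}$ of analytic maps on $U$ *regular* if, for each compact $V\subset U$ and each $r$, there are $C$ and $m$ with
$$\|g_{f_1}-g_{f_2}\|_{C^r(V)}\le C\|f_1-f_2\|_m,\qquad f_1,f_2\in\mathcal A.$$
Such a family is bounded in each $C^r(V)$. The product and chain rules show that regularity is preserved by sums, products, derivatives and compositions. Taylor's formula with integral remainder shows that, on a box, it is preserved by exact division by a power of a coordinate.

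Regularity is also preserved by the implicit function theorem. Suppose that $u_{f_0}=0$ and $\partial_1u_{f_0}\ne0$ at a point. For $f$ in a small compact neighborhood of $f_0$, we have $|\partial_1u_f|\ge c$ on a fixed box, and the zero set of $u_f$ in that box is a graph $x_1=\phi_f(x_2,\dots)$. Then $|\phi_{f_1}-\phi_{f_2}|\le c^{-1}\sup|u_{f_1}-u_{f_2}|$. The bounds for derivatives follow inductively from $\partial_l\phi_f=-\partial_lu_f/\partial_1u_f$.

For a real-valued regular family, call a product $\mathcal A'\times V$ *good* if $\mathcal A'\subset\mathcal A$ is compact, $V\subset U$ is open, and the following holds for some $C$ and $m$. For all $f_1,f_2\in\mathcal A'$, every zero of $g_{f_1}$ in $V$ is within $C\|f_1-f_2\|_m$ of a zero of $g_{f_2}$ in $U$.

**Lemma A.4.** *For every real-valued regular family, $\mathcal A\times U$ is covered by countably many good products.*

**Proof.** The set of $(f,p)$ with $g_f(p)\ne0$ is open. It is a countable union of products that contain no zeros, and these are good.

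By Lemma A.2, it remains to show that, for each recipe, the set $\Omega$ of pairs $(f,p)$ at which it fits $(g_f,p)$ is covered by countably many good products. Lemma A.2 also permits induction on the weights. We may thus assume this assertion for all regular families in dimension $D$ and all recipes with lexicographically larger weights.

If $k=0$, use the products $\{f:g_f=0\text{ on }V\}\times V$, where $V$ is a ball with rational center and radius. Now let $k\ge1$, and make the linear change of variables in the recipe. Since $\Omega$ is a separable metric space, it is enough to cover its part near a given point $(f_0,p_0)\in\Omega$.

*Step 1: common coordinates.* Perform the $k$ implicit function steps (A.2) for all $f$ in a small compact neighborhood $\mathcal A_0$ of $f_0$. Their composition is a regular family of maps $\Phi_f$ on a fixed open box $Q$ around $(0,z_{p_0})$. The inverse map replaces $x_i$ by $x_i-\phi_{i,f}(x_{i+1},\dots,x_D)$ for each $i\le k$. It is defined on a fixed open neighborhood $U_0$ of $p_0$ and is continuous in $(f,x)$.

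Let $\mathcal A_*$ consist of the $f\in\mathcal A_0$ for which $g_f\circ\Phi_f$ satisfies (A.3) at all $(0,z)\in Q$. This set is compact. If $(f,p)\in\Omega$ is close enough to $(f_0,p_0)$, uniqueness in the implicit function theorem shows that its functions $\phi_i$ are germs of the $\phi_{i,f}$. Hence $p=\Phi_f(0,z_p)$, and analytic continuation in $z$ gives $f\in\mathcal A_*$.

*Step 2: the induction hypothesis.* For each chart $\pi$, the equation
$$g_f\circ\Phi_f\circ\pi=t^Ng_f^*,\qquad f\in\mathcal A_*, \tag{A.8}$$
defines a regular family on the box
$$U^*=\{|t|<\varepsilon,\ |v_l|<2\ (l\ne j),\ |z-z_{p_0}|_\infty<\varepsilon\}.$$
Here $\varepsilon$ is so small that $\pi$ maps the closure of $U^*$ into $Q$. For each chart, fix a countable collection of good products for $g^*$ that covers all $(f,q)$ at which $g_f^*(q)\ne0$ or a recipe with larger weights fits.

Take $(f,p)\in\Omega$ near $(f_0,p_0)$. By Lemmas A.2 and A.3, the collection covers $(f,q)$ for every $q$ in the compact set $\{0\}\times[-1,1]^{k-1}\times\{z_p\}$. Choose a finite subcover in each chart, using only products whose class contains $f$. Let $\mathcal A_{**}$ be the intersection of the chosen classes, and let $W$ be the union of the images of the chosen open sets under their charts. By the observation after (A.5), $W$ is a neighborhood of $(0,z_p)$. So $(f,p)$ belongs to
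$$O=\{(f_1,x)\in\mathcal A_{**}\times U_0:\ \Phi_{f_1}^{-1}(x)\in\operatorname{int}W\},$$
which is relatively open in $\mathcal A_{**}\times U_0$.

*Step 3: products inside $O$ are good.* Let $\mathcal A'\times V\subset O$, with $\mathcal A'$ compact and $V$ open. Let $f_1,f_2\in\mathcal A'$, and let $x\in V$ be a zero of $g_{f_1}$. Then $x=\Phi_{f_1}(\pi(q))$ for some $q$ in one of the chosen open sets.

If the $t$-coordinate of $q$ is zero, put $q'=q$. Otherwise $g_{f_1}^*(q)=0$ by (A.8), and there is a zero $q'\in U^*$ of $g_{f_2}^*$ with $|q-q'|\le C\|f_1-f_2\|_m$. In both cases (A.8) shows that $\Phi_{f_2}(\pi(q'))$ is a zero of $g_{f_2}$. By regularity it is within $C\|f_1-f_2\|_m$ of $x$, after increasing $C$ and $m$.

The set $O$ is determined by a finite choice from countable collections, so only countably many such sets occur. Each is a countable union of products as in Step 3. □

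**Proof of Theorem 3.1.** It suffices to cover each $\mathcal H_M$. Finite unions of features are handled by intersecting their classes.

*Form (i).* Add the linear inequalities that define $K$ to the list $P_1,\dots,P_q$. On $U=\operatorname{int}B\times\mathbb R^q$, put
$$g_f(x,\zeta)=\sum_{l=1}^q\big(P_l(x,(\partial^\alpha f(x))_\alpha)-\zeta_l^2\big)^2.$$
This is a regular family on $\mathcal H_M$. The zero set of $g_f$ projects onto $S(f)$, and it lies in a compact set $V_0\subset U$ that does not depend on $f$.

For each $f$, finitely many of the good products from Lemma A.4 contain $f$ in their class and cover $\{f\}\times V_0$. On the intersection of these classes, the zero set is Lipschitz in Hausdorff distance for some norm $\|\cdot\|_m$. So is its projection. There are countably many such intersections, which proves (3.4).

*Form (ii).* Let $E\subset K$ be any finite union of closed boxes. The number $\max_E\varphi$ is Lipschitz in $f$, so $\varphi-\max_E\varphi$ is a regular family. Apply the preceding argument to the inequality $\varphi-\max_E\varphi\ge0$ on each box. This proves the result for the maximizers over $E$, and in particular for $E=K$.

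*Form (iii).* A compact set defined by finitely many analytic equations and inequalities has finitely many connected components (Bierstone & Milman, 1988, Corollary 2.7). By Sard's theorem, $\varphi$ is constant on each component of its critical set in $K$. Each peak is therefore one of these components, and the number $\nu(f)$ of peaks is finite. Also, if $\max_E\varphi>\max_{\partial E}\varphi$ for a set $E$ as above, every component of the set of maximizers over $E$ is a peak.

Let $\nu(f_0)=j$. Surround its peaks by disjoint sets $E_1,\dots,E_j$ that satisfy this strict inequality. The inequalities persist on a compact neighborhood of $f_0$ in $\mathcal H_M$, so $\nu\ge j$ there. Thus $\nu$ is lower semicontinuous, and the part of this neighborhood where $\nu=j$ is compact. On that part, $S(f)$ is the union of the sets of maximizers over $E_1,\dots,E_j$, and the previous case applies. Countably many such parts cover $\{\nu=j\}$. □

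**Proof of Theorem 3.2.** Let $i$ be the least index with $f\in\mathcal A_i$. By compactness, $f$ has positive distance from each of the finitely many earlier classes. Lemma A.1(a) then gives $\mathbb P(\hat\imath=i)\to1$. On this event,
$$d_H(\hat S,S(f))\le C_i\|\tilde f-f\|_{m_i}\le2C_i\|\hat f-f\|_{m_i}.$$
Apply Lemma A.1(a) again, with $m=m_i$. □

### A.4. Critical points of finite depth

The next lemma says that derivatives of order up to the depth are compatible with a whole curve of critical points.

**Lemma A.5.** *Let $r\ge1$. Let $\theta$ be a critical point of a $C^r$ function $\varphi$ whose ranks $\rho_1,\dots,\rho_{r-1}$ are all less than $d$. Then there are an analytic function $\varphi^\circ$ with the same derivatives at $\theta$ up to order $r$, and an analytic curve $\xi$ with $\xi(0)=\theta$ and $\xi'(0)\ne0$, with the following property. For all small $t$, the point $\xi(t)$ is a critical point of $\varphi^\circ$ whose first $r-1$ ranks are $\rho_1,\dots,\rho_{r-1}$.*

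**Proof.** Replace $\varphi$ by its Taylor polynomial of degree $r$. For an ideal $I$ of analytic germs vanishing at a point, define its rank $\rho$ as the dimension of the space of their differentials at that point. Let $\Delta I$ be generated by $I$ and the Jacobian minors of order $\rho+1$ of its elements. By the product rule and the Cauchy–Binet formula, $\Delta I$ can be computed from any generators and in any coordinates. If $I\subset I'$ have equal ranks, then $\Delta I\subset\Delta I'$.

If $I$ contains the coordinates $y_1,\dots,y_\rho$, then
$$\Delta I=I+(\partial_iu:\ u\in I,\ i>\rho). \tag{A.9}$$
Indeed, each such $\partial_iu$ is a minor of $(y_1,\dots,y_\rho,u)$. Conversely, $I$ is generated by $y_1,\dots,y_\rho$ and by functions of the other coordinates. Every minor of order $\rho+1$ of these generators has a row from a function of the second kind.

Let $I_j$ be the ideal generated by $\Psi_j[\varphi]$ at $\theta$, so that $I_{j+1}=\Delta I_j$. These ideals increase. We can therefore choose analytic coordinates $y$, centered at $\theta$, with $y_1,\dots,y_{\rho_j}\in I_j$ for every $j<r$. In these coordinates (A.9) gives
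$$\partial_{i_1}\cdots\partial_{i_l}\varphi(0)=0\quad\text{if } 1\le l\le r,\ i_2>\rho_1,\ \dots,\ i_l>\rho_{l-1}. \tag{A.10}$$
Let $\varphi^\circ$ be the Taylor polynomial of $\varphi$ of degree $r$ in $y$, and let $\xi$ be the $y_d$-axis. Appending the index $d$ to a sequence in (A.10) of length less than $r$ gives another such sequence. Taylor expansion along the axis shows that the derivatives of $\varphi^\circ$ listed in (A.10) vanish on the whole axis. In particular, each $\xi(t)$ is a critical point of $\varphi^\circ$.

Fix a small $t$. For $j\le r$, let $M_j$ consist of the germs $u$ at $\xi(t)$ such that
$$\partial_{i_1}\cdots\partial_{i_l}u(\xi(t))=0\quad\text{if } 0\le l\le r-j,\ i_1>\rho_j,\ \dots,\ i_l>\rho_{j+l-1}.$$
Deleting an index preserves these conditions, so $M_j$ is an ideal. For $j<r$ it contains $y_1,\dots,y_{\rho_j}$ and has rank $\rho_j$. By (A.9), $\Delta M_j\subset M_{j+1}$.

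The entries of $\nabla\varphi^\circ$ lie in $M_1$. Suppose, for some $j<r$, that the first $j-1$ ranks at $\xi(t)$ are as claimed and that the entries of $\Psi_j[\varphi^\circ]$ lie in $M_j$. The next rank is then at most $\rho_j$. It is at least $\rho_j$ by continuity from $t=0$. So it equals $\rho_j$, and the entries of $\Psi_{j+1}[\varphi^\circ]$ lie in $\Delta M_j\subset M_{j+1}$. The lemma follows by induction. □

**Proof of Theorem 3.3.** For (i) and (ii), let $\Psi_\kappa$ be the system determined by the true type. Let $J$ be the Jacobian of $\Psi_\kappa[\varphi]$ at $\theta$, and let $\sigma>0$ be its least singular value.

Choose $b_0>0$ so that the ball of radius $b_0$ about $\theta$ lies in $K$ and the following holds. Whenever $\|u-\varphi\|_{C^{\kappa+1}(K)}\le b_0$, the Jacobian of $\Psi_\kappa[u]$ is within $\sigma/2$ of $J$ on that ball. For such $u$, and for $x,x'$ in the ball,
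$$|\Psi_\kappa[u](x)-\Psi_\kappa[u](x')|\ge\tfrac\sigma2|x-x'|. \tag{A.11}$$

*Part (i).* Since $s>a+\kappa+1$, Lemma A.1(b) gives $\|\hat\varphi-\varphi\|_{C^{\kappa+1}(K)}=O_P(n^{-c})$ for some $c>0$. The derivatives of $\varphi$ up to order $\kappa+1$ are Hölder continuous. Hence, if the earlier ranks have been found correctly, the Jacobian of $\Psi_j[\hat\varphi]$ at $\tilde\theta$ differs from that of $\Psi_j[\varphi]$ at $\theta$ by $o_P(1/\log n)$, for each $j\le\kappa$. By induction, all ranks are correct with probability tending to one.

With probability tending to one, $\theta$ also belongs to the set over which we minimize. Then (A.11) gives
$$\tfrac\sigma2|\hat\theta-\theta|\le2|\Psi_\kappa[\hat\varphi](\theta)|\le C\max_{|\alpha|\le\kappa}|\partial^\alpha(\hat\varphi-\varphi)(\theta)|=O_P(h^{s-a-\kappa}). \tag{A.12}$$
The second inequality uses $\Psi_\kappa[\varphi](\theta)=0$.

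*Part (ii).* Take $b\le b_0$ so small that $\|\partial_1^af_1-\varphi\|_{C^{\kappa+1}(K)}\le b_0/2$ whenever $\|f_1-f\|_{C^s(B)}\le b$. Uniqueness of $\theta(f_1)$ follows from (A.11). For the upper bound, minimize $|\Psi_\kappa[\hat\varphi]|$ over the ball of radius $b_0$ about $\theta$. The probability in (3.1) is the same throughout $\mathcal F_b$, so Lemma A.1(b) makes the argument for (A.12) uniform over this class.

For the lower bound, apply Lemma A.5 with $r=\kappa$. Put
$$t=c_0h^{s-a-\kappa}\le h,\qquad\theta_1=\xi(t),$$
where $c_0$ is a small constant. Let $R$ be the Taylor polynomial of degree $\kappa$ of $\varphi^\circ-\varphi$ at $\theta_1$. This difference is $C^{\kappa+1}$, and its derivatives up to order $\kappa$ vanish at $\theta$. So the coefficients of order $j$ of $R$ are
$$O(t^{\kappa+1-j})=O(c_0h^{s-a-j}).$$
Integrate $R$ term by term $a$ times in $x_1$, starting from $\theta_1$. The resulting polynomial $\tilde R$ has coefficients of order $j$ of size $O(c_0h^{s-j})$.

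Let $\chi_0$ and $\chi_1$ be fixed smooth functions with compact support, such that $\chi_0=1$ and $\chi_1=0$ near the origin and $\int\chi_1=1$. Put
$$f_1(x)=f(x)+\tilde R(x)\,\chi_0\Big(\frac{x-\theta_1}h\Big)-\lambda\,\chi_1\Big(\frac{x-\theta_1}h\Big),$$
where $\lambda=O(c_0h^s)$ is chosen so that $\int f_1=1$. Then $f_1-f=c_0h^s\omega((\cdot-\theta_1)/h)$, where $\omega$ has support in a fixed compact set and is bounded in every $C^m$, uniformly in $n$ and $c_0\le1$. For small $c_0$ and large $n$, $f_1$ is therefore a density with $\|f_1-f\|_{C^s(B)}\le b$.

At $\theta_1$, the function $\partial_1^af_1$ has the same derivatives up to order $\kappa$ as $\varphi^\circ$. So $\theta_1$ is a critical point with first ranks $\rho_1,\dots,\rho_{\kappa-1}$. The next rank is $d$ by the choice of $b_0$. Thus $f_1\in\mathcal F_b$ and $|\theta(f_1)-\theta|\ge c\epsilon_n$. Since $f(\theta)>0$,
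$$\int\frac{(f_1-f)^2}{f}\le Cc_0^2h^{2s+d}=\frac{Cc_0^2}n.$$
For small $c_0$, the total variation distance between the laws of the two complete samples is at most $1/2$. Censoring with the same $G$ cannot increase it. Le Cam's two-point argument gives the stated bound.

*Part (iii).* Put $r=\lfloor\beta\rfloor$, and suppose that $\rho_1,\dots,\rho_{r-1}$ are all less than $d$. The function $\varphi^\circ$ of Lemma A.5 is constant along $\xi$. Taylor's formula then gives
$$f(\theta)-f(\xi(t))=O(|t|^{\min(r+1,s)})=o(|t|^\beta),$$
which contradicts the growth condition. Hence $\kappa\le r-1<s-1$. The maximizer $\tilde\theta$ satisfies $c|\tilde\theta-\theta|^\beta\le2\sup_K|\hat f_h-f|$, so by Lemma A.1(b) it converges at a polynomial rate. Part (i) now applies. □
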